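# A Short Proof of a Dissipative Stabilization Theorem for Linear Systems with Time-Varying Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Nguang and Perruquetti gave matrix inequalities under which state feedback makes a linear distributed delay system dissipative and uniformly asymptotically stable. The delay is bounded and measurable, the kernels are square integrable, and the quadratic supply rate is concave in the output. We prove their theorem under the same hypotheses from Bessel's inequality and the Leibniz rule. One small term added to their functional yields the inequality $\dot v+\lambda v\le s$, which contains both conclusions. The Krasovskii stability theorem, which is the longest part of the original argument, is no longer needed. The proof covers all admissible delay bounds at once and shows that the stability is exponential.

## 1. Introduction

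Distributed delays of varying length arise in models of transport and of networked control. When only bounds on the delay are known, stability is usually certified by a Krasovskii functional whose existence follows from matrix inequalities. Feng, Nguang & Perruquetti (2019), cited below as FNP, obtained such a certificate for measurable delays and $\mathbb L^2$ kernels acting on the state, input and output. Their main result, Theorem 1, asserts dissipativity and uniform asymptotic stability.

The proof in FNP bounds the derivative of a functional using an integral inequality of Feng & Nguang (2018) and a second inequality involving commutation matrices. Since the delay is only measurable, it then establishes a Krasovskii theorem for nonlinear Carathéodory equations, by a contradiction argument along a sequence of times. Feng & Perruquetti (2025) return to that theorem with the same method and present this system as an application. Chaillet *et al.* (2022) derive exponential stability from dissipation in the current state alone, for nonlinear systems under growth conditions. Feng *et al.* (2025) state exponential stability for related inequalities with constant delays. We know of no proof of the FNP theorem that avoids a general stability theorem.

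In this paper we give such a proof. It rests on the observation that the FNP functional is bounded by the current state and the $\mathbb L^2$ norm of the history. The strictness of the matrix inequality then pays for one extra integral term, after which the functional is controlled by its own rate of dissipation.

The contributions are as follows.

- The theorem is proved from one functional and one differential inequality. Comparison functions, bounds on $\dot x$ and the contradiction argument all disappear.
- Bessel's inequality is the only integral inequality used, and the cases $0<r_1<r_2$, $r_1=0$ and $r_1=r_2$ share one computation.
- The same hypotheses give an exponential estimate, uniform over all measurable delays within the given bounds.

The individual devices are not new. The functional without its extra term is that of FNP. Padding a function with zeros on either side of the delay is due to Seuret *et al.* (2016), who used it to reprove the reciprocally convex bound of Park *et al.* (2011); FNP use it as well. Adding integral terms so that the derivative controls the history goes back at least to Kharitonov & Zhabko (2003). Exponential weights are standard; see Mondié & Kharitonov (2005) and Example 1 of Chaillet *et al.* (2022). Our contribution is the shorter proof obtained by combining them.

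Section 2 describes the system, Section 3 states the results, and Section 4 gives an example. The proof of the main theorem is in Appendix B and uses only the two facts in Appendix A.

**Notation.** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices. We write $|y|$ for the Euclidean norm and $|y|_U^2=y^\top Uy$ for any symmetric $U$. Further, $\mathbf{Sy}(X)=X+X^\top$, $\mathbf{Col}$ stacks its arguments, $\oplus$ is the block diagonal sum, and $*$ is a block determined by symmetry. Zero blocks $\mathsf O$ have the size required by the context, and empty matrices are allowed. The space $\mathcal C=\mathbb C([-r_2,0];\mathbb R^n)$ carries the supremum norm $\|\cdot\|_\infty$, and $x_t(\tau)=x(t+\tau)$. Equation numbers from FNP always carry that prefix.

## 2. Problem formulation

Let $0\le r_1\le r_2$ with $r_2>0$, and let $r:\mathbb R\to[r_1,r_2]$ be measurable. The plant is

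$$
\begin{aligned}
\dot x(t)&=A_1x(t)+B_1u(t)+\int_{-r(t)}^0\big[\widetilde A_2(\tau)x(t+\tau)+\widetilde B_2(\tau)u(t+\tau)\big]d\tau+D_1w(t),\\
z(t)&=C_1x(t)+B_4u(t)+\int_{-r(t)}^0\big[\widetilde C_2(\tau)x(t+\tau)+\widetilde B_5(\tau)u(t+\tau)\big]d\tau+D_2w(t)
\end{aligned}\tag{1}
$$

for almost all $t\ge t_0$. Here $x_{t_0}=\phi\in\mathcal C$, $u(t)\in\mathbb R^p$, $z(t)\in\mathbb R^m$ and $w\in\mathbb L^2([t_0,\infty);\mathbb R^q)$. Put $\mathcal I_1=[-r_1,0]$, $\mathcal I_2=[-r_2,-r_1]$ and $r_3=r_2-r_1$. As in Theorem 1 of FNP, a decomposition of the kernels is part of the data.

**Assumption 1.** For $i=1,2$ we are given $f_i\in\mathbb C^1([-r_2,0];\mathbb R^{d_i})$, $\varphi_i\in\mathbb L^2([-r_2,0];\mathbb R^{\delta_i})$ and constant matrices such that, with $\widehat f_i=\mathbf{Col}[\varphi_i,f_i]$ and $\kappa_i=d_i+\delta_i$, the following hold on $\mathcal I_i$:

$$
\begin{gathered}
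\widetilde A_2=A_{i+1}(\widehat f_i\otimes I_n),\qquad \widetilde B_2=B_{i+1}(\widehat f_i\otimes I_p),\\
\widetilde C_2=C_{i+1}(\widehat f_i\otimes I_n),\qquad \widetilde B_5=B_{i+4}(\widehat f_i\otimes I_p),\qquad f_i'=M_i\widehat f_i .
\end{gathered}
$$

The matrix $\mathsf G_i=\int_{\mathcal I_i}\widehat f_i\widehat f_i^\top d\tau$ is positive definite or empty. In particular, $\kappa_i=0$ if $\mathcal I_i$ is a single point.

The matrix $\mathsf F_i=\int_{\mathcal I_i}f_if_i^\top d\tau$ is a principal submatrix of $\mathsf G_i$, so it is also positive definite or empty. Each of the vectors $g_i=\mathsf G_i^{-1/2}\widehat f_i$ and $h_i=\mathsf F_i^{-1/2}f_i$ has orthonormal entries in $\mathbb L^2(\mathcal I_i)$, and

$$
h_i=L_ig_i,\quad h_i'=N_ig_i,\qquad L_i=\mathsf F_i^{-1/2}\begin{bmatrix}\mathsf O&I_{d_i}\end{bmatrix}\mathsf G_i^{1/2},\quad N_i=\mathsf F_i^{-1/2}M_i\mathsf G_i^{1/2}.\tag{2}
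$$

### 2.1. The closed-loop system

Let $u=Kx$ and $\kappa=\kappa_1+2\kappa_2$, and define

$$
\begin{gathered}
\chi(t)=\mathbf{Col}\big[x(t-r_1),\ x(t-r_2),\ x(t),\ a(t),\ b(t),\ c(t),\ w(t)\big],\\
a=\int_{-r_1}^0g_1\otimes x_t\,d\tau,\qquad b=\int_{-r(t)}^{-r_1}g_2\otimes x_t\,d\tau,\qquad c=\int_{-r_2}^{-r(t)}g_2\otimes x_t\,d\tau .
\end{gathered}\tag{3}
$$

Substituting $\widehat f_i=\mathsf G_i^{1/2}g_i$ in (1) gives

$$
\dot x=\Omega\chi,\qquad z=\Sigma\chi,\tag{4}
$$

where $\Omega=\mathbf A+\mathbf B_1[(I_{3+\kappa}\otimes K)\oplus\mathsf O_q]$, $\Sigma=\mathbf C+\mathbf B_2[(I_{3+\kappa}\otimes K)\oplus\mathsf O_q]$ and

$$
\begin{aligned}
\mathbf A&=\begin{bmatrix}\mathsf O&\mathsf O&A_1&A_2(\mathsf G_1^{1/2}\otimes I_n)&A_3(\mathsf G_2^{1/2}\otimes I_n)&\mathsf O&D_1\end{bmatrix},\\
\mathbf B_1&=\begin{bmatrix}\mathsf O&\mathsf O&B_1&B_2(\mathsf G_1^{1/2}\otimes I_p)&B_3(\mathsf G_2^{1/2}\otimes I_p)&\mathsf O&\mathsf O\end{bmatrix},\\
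\mathbf C&=\begin{bmatrix}\mathsf O&\mathsf O&C_1&C_2(\mathsf G_1^{1/2}\otimes I_n)&C_3(\mathsf G_2^{1/2}\otimes I_n)&\mathsf O&D_2\end{bmatrix},\\
\mathbf B_2&=\begin{bmatrix}\mathsf O&\mathsf O&B_4&B_5(\mathsf G_1^{1/2}\otimes I_p)&B_6(\mathsf G_2^{1/2}\otimes I_p)&\mathsf O&\mathsf O\end{bmatrix}.
\end{aligned}
$$

The vector $\chi(t)$ lies in the following subspace $\mathcal X$ of $\mathbb R^{(3+\kappa)n+q}$. If $0<r_1<r_2$, then $\mathcal X$ is the whole space. If $r_1=r_2$, it consists of the vectors whose first and second blocks agree. If $r_1=0$, it consists of those whose first and third blocks agree.

The state equation is linear in $x_t$, with a measurable kernel dominated by a fixed integrable function and a locally integrable forcing term. It therefore has a unique solution that is continuous on $[t_0-r_2,\infty)$ and locally absolutely continuous on $[t_0,\infty)$ (Hale & Verduyn Lunel, 1993, Chapter 6, Theorem 1.1).

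## 3. Main results

Given $J_1\in\mathbb S^m$ with $J_1\prec0$, $\widetilde J\in\mathbb R^{m\times m}$, $J_2\in\mathbb R^{m\times q}$ and $J_3\in\mathbb S^q$, the supply rate is

$$
s(z,w)=z^\top\widetilde J^\top J_1^{-1}\widetilde Jz+2z^\top J_2w+w^\top J_3w .\tag{5}
$$

**Definition 1.** System (4) is *dissipative* if some differentiable functional $v:\mathcal C\to\mathbb R$ satisfies $\frac d{dt}v(x_t)\le s(z(t),w(t))$ almost everywhere along every solution.

Let $\varrho=(d_1+d_2)n$. The decision variables are $K$, $Q_1,Q_2,R_1,R_2\in\mathbb S^n$, $Y\in\mathbb R^{n\times n}$ and $P=\left[\begin{smallmatrix}P_1&P_2\\ *&P_3\end{smallmatrix}\right]\in\mathbb S^{n+\varrho}$. Define

$$
E=\left[\ \begin{bmatrix}0&0&1&\mathsf O&\mathsf O&\mathsf O\\ \mathsf O&\mathsf O&\mathsf O&L_1&\mathsf O&\mathsf O\\ \mathsf O&\mathsf O&\mathsf O&\mathsf O&L_2&L_2\end{bmatrix}\otimes I_n\quad\ \mathsf O_{n+\varrho,q}\right],\qquad
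H=\begin{bmatrix}\Omega\\ \begin{bmatrix}\widehat{\mathbf F}\otimes I_n&\mathsf O_{\varrho,q}\end{bmatrix}\end{bmatrix},
$$

$$
\widehat{\mathbf F}=\begin{bmatrix}-h_1(-r_1)&\mathsf O&h_1(0)&-N_1&\mathsf O&\mathsf O\\ h_2(-r_1)&-h_2(-r_2)&\mathsf O&\mathsf O&-N_2&-N_2\end{bmatrix},
$$

$$
\Xi=(Q_1-Q_2-r_3R_2)\oplus Q_2\oplus(-Q_1-r_1R_1)\oplus(I_{\kappa_1}\otimes R_1)\oplus\begin{bmatrix}I_{\kappa_2}\otimes R_2&I_{\kappa_2}\otimes Y\\ *&I_{\kappa_2}\otimes R_2\end{bmatrix}\oplus J_3,
$$

$$
\Psi=\mathbf{Sy}\left(E^\top PH-\begin{bmatrix}\mathsf O\\ J_2^\top\end{bmatrix}\Sigma\right)-\Xi .
$$

**Theorem 1** (FNP, Theorem 1, with an exponential estimate). *Let $0\le r_1\le r_2$ and $r_2>0$, let Assumption 1 hold, and let $s$ be as in (5). Suppose that*

$$
P+\big(\mathsf O_n\oplus[I_{d_1}\otimes Q_1]\oplus[I_{d_2}\otimes Q_2]\big)\succ0,\tag{6}
$$

$$
Q_1\succeq0,\quad Q_2\succeq0,\quad R_1\succeq0,\quad \mathbf R:=\begin{bmatrix}R_2&Y\\ *&R_2\end{bmatrix}\succeq0,\tag{7}
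$$

$$
\Theta:=\begin{bmatrix}\Psi&\Sigma^\top\widetilde J^\top\\ *&J_1\end{bmatrix}\ \text{ is negative definite on }\mathcal X\times\mathbb R^m.\tag{8}
$$

*Then, for every measurable $r:\mathbb R\to[r_1,r_2]$, system (4) is dissipative, and its zero solution with $w\equiv0$ is uniformly asymptotically stable in $\mathcal C$.*

*More precisely, there are $\lambda\in(0,1]$ and a continuous quadratic functional $v\ge0$, both independent of $r(\cdot)$ and $t_0$, such that along every solution $v(x_t)$ is locally absolutely continuous and*

$$
\frac d{dt}v(x_t)+\lambda v(x_t)\le s(z(t),w(t))\quad\text{for almost all }t\ge t_0.\tag{9}
$$

*If $w\equiv0$, then*

$$
|x(t)|^2\le2\lambda^{-1}e^{-\lambda(t-t_0)}\|\phi\|_\infty^2\quad\text{for all }t\ge t_0.\tag{10}
$$

*Proof.* See Appendix B. ∎

**Remark 1.** For $0<r_1<r_2$, conditions (6)–(8) are exactly FNP (33)–(35). The first factor in FNP (36) is $E^\top$. The commutation matrices in FNP (38) only turn $R_2\otimes I_{\kappa_2}$ and $Y\otimes I_{\kappa_2}$ into $I_{\kappa_2}\otimes R_2$ and $I_{\kappa_2}\otimes Y$.

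**Remark 2.** For $r_1=r_2$ or $r_1=0$, FNP set the variables of the collapsed interval to zero and remove the repeated sample from $\chi$. Restricting $\Theta$ to $\mathcal X\times\mathbb R^m$ performs this reduction, so both cases are contained in Theorem 1.

Two printed formulas need care in these cases. FNP (39) retains all three sample columns, and for $r_1=0$ FNP (38) lists the two remaining sample blocks in the opposite order to FNP (24). We attach each block to the sample that it multiplies in FNP (C.3). Nothing is lost: the printed order would put $Q_2+r_2R_2\succeq0$ on the diagonal of a matrix required to be negative definite.

### 3.1. A comment on the proof

The FNP functional $v_0$ is bounded by a multiple of $|\psi(0)|^2+\int|\psi|^2d\tau$. In FNP (C.13) this is weakened to a multiple of $\|\psi\|_\infty^2$, which is the form a Krasovskii theorem requires. A small integral of $|x|^2$ does not by itself make the supremum norm small. Bridging that gap takes a bound on $\dot x$, intervals on which $|x|$ stays large, and a count of those intervals. This accounts for most of FNP (A.5)–(A.29).

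Keeping the $\mathbb L^2$ bound avoids the gap. The quantity $\mu=\int_{-r_2}^0e^\tau|x_t|^2d\tau$ is equivalent to the squared $\mathbb L^2$ norm of the history and obeys $\dot\mu\le|x(t)|^2-\mu$. Suppose that (8) supplies a margin $-2\varepsilon|x(t)|^2$. Then $v_0+\varepsilon\mu$ has the margin $-\varepsilon(|x(t)|^2+\mu)$, which dominates a multiple of the functional itself.

**Remark 3.** The absolute continuity in Theorem 1 is needed in order to integrate (9). Lemma 4 of FNP assumes only continuity and should be read with this extra hypothesis. To see why, let $\gamma$ be the Cantor function, and extend $\rho(t)=2+\gamma(t)-t$ periodically from $[0,1]$. For $\dot x=0$, the functional $\rho(t)|\psi(0)|^2$ has derivative $-|x(t)|^2$ almost everywhere, although solutions do not decay. This does not affect the validity of their Theorem 1.

### 3.2. The convex synthesis condition

Theorem 2 of FNP follows by their change of variables. The Projection Lemma, which they invoke, is not needed for this implication. Write

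$$
\Theta=\mathbf{Sy}(\mathbf P^\top\Pi)+\Phi,\qquad \mathbf P=\begin{bmatrix}[P_1\ \ P_2]E&\mathsf O_{n,m}\end{bmatrix},\qquad\Pi=\begin{bmatrix}\Omega&\mathsf O_{n,m}\end{bmatrix},
$$

so that $\Phi$ is $\Theta$ with $\Omega$ replaced by zero. For $X\in\mathbb S^n$ and $V\in\mathbb R^{p\times n}$, put $T=(I_{3+\kappa}\otimes X)\oplus I_q$ and

$$
\acute\Omega=\mathbf AT+\mathbf B_1[(I_{3+\kappa}\otimes V)\oplus\mathsf O_q],\qquad \acute\Sigma=\mathbf CT+\mathbf B_2[(I_{3+\kappa}\otimes V)\oplus\mathsf O_q].
$$

Form $\acute{\mathbf P},\acute\Pi,\acute\Phi$ by the same formulas as $\mathbf P,\Pi,\Phi$, using $\acute\Omega,\acute\Sigma$ and new variables $\acute P,\acute Q_i,\acute R_i,\acute Y$.

**Theorem 2** (FNP, Theorem 2). *Let the delay bounds, kernels and supply rate be as in Theorem 1. Suppose that the accented variables satisfy (6) and (7), and that for some matrix $\Lambda$*

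$$
\mathbf{Sy}\left(\begin{bmatrix}I_n\\ \Lambda\end{bmatrix}\begin{bmatrix}-X&\acute\Pi\end{bmatrix}\right)+\begin{bmatrix}\mathsf O_n&\acute{\mathbf P}\\ *&\acute\Phi\end{bmatrix}\tag{11}
$$

*is negative definite on $\mathbb R^n\times\mathcal X\times\mathbb R^m$. Then $X\succ0$, and the conclusions of Theorem 1 hold with $K=VX^{-1}$.*

In FNP, the blocks of $\Lambda$ are prescribed multiples of $I_n$, followed by zeros.

*Proof.* The leading block of (11) is $-2X$, so $X\succ0$. Set $P=(I\otimes X^{-1})\acute P(I\otimes X^{-1})$ and $Q_i=X^{-1}\acute Q_iX^{-1}$, and define $R_i$ and $Y$ in the same way as $Q_i$. These congruences preserve (6) and (7).

Let $S=T\oplus I_m$. The identity $(Z\otimes I_n)(I\otimes X)=(I\otimes X)(Z\otimes I_n)$ gives $\acute\Pi=\Pi S$, $\acute{\mathbf P}=X\mathbf PS$ and $\acute\Phi=S\Phi S$. Evaluate the quadratic form (11) at $\mathbf{Col}[X^{-1}\acute\Pi\xi,\xi]$ for nonzero $\xi\in\mathcal X\times\mathbb R^m$. The first term vanishes and the second equals $|S\xi|_\Theta^2$. Since $S$ maps $\mathcal X\times\mathbb R^m$ onto itself, (8) follows. ∎

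## 4. An example

The following scalar case illustrates Remark 2 and can be checked by hand. Let $r_1=0$, $r_2=1$, $s=w^2-z^2$ and

$$
\dot x=x+\int_{-r(t)}^0x(t+\tau)\,d\tau+u+w,\qquad z=x .
$$

Choose $\widehat f_2=f_2=1$, $K=-4$, $P=1\oplus0$, $Q_2=1$, $R_2=2$ and $Q_1=R_1=Y=0$. The supply rate corresponds to $J_1=-1$, $\widetilde J=J_3=1$ and $J_2=0$. Conditions (6) and (7) hold.

At the point $(x,y,x,b,c,w,\zeta)$ of $\mathcal X\times\mathbb R$, the quadratic form of $\Theta$ is

$$
-(x-b)^2-(x-w)^2-(x-\zeta)^2-b^2-2c^2-y^2,
$$

which is negative definite. The closed loop is therefore exponentially stable, with $\mathbb L^2$ gain at most one, for every measurable delay with values in $[0,1]$.

## 5. Conclusion

The matrix inequalities of FNP imply the single differential inequality (9). Dissipativity follows by dropping a nonnegative term, and exponential stability follows by integration. No general stability theorem is required, because the functional is quadratic and bounded in terms of the current state and the $\mathbb L^2$ norm of the history.

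## Appendix A. Two elementary lemmas

**Lemma 1** (Bessel). *Let $U\in\mathbb S^k$ with $U\succeq0$, and let $e_1,\dots,e_d$ be orthonormal in $\mathbb L^2(\mathcal I)$. If $y\in\mathbb L^2(\mathcal I;\mathbb R^k)$ and $y_j=\int_{\mathcal I}e_jy\,d\tau$, then $\int_{\mathcal I}|y|_U^2\,d\tau\ge\sum_j|y_j|_U^2$.*

*Proof.* By orthonormality, the difference of the two sides is $\int_{\mathcal I}\big|y-\sum_je_jy_j\big|_U^2\,d\tau\ge0$. ∎

**Lemma 2** (Leibniz). *If $k$ is continuously differentiable and $y$ is continuous, then*

$$
\frac d{dt}\int_{\tau_1}^{\tau_2}k(\tau)y(t+\tau)\,d\tau=k(\tau_2)y(t+\tau_2)-k(\tau_1)y(t+\tau_1)-\int_{\tau_1}^{\tau_2}k'(\tau)y(t+\tau)\,d\tau ,
$$

*and this derivative is continuous in $t$.*

*Proof.* Write the integral as $\int_{t+\tau_1}^{t+\tau_2}k(\sigma-t)y(\sigma)\,d\sigma$ and differentiate. ∎

We apply Lemma 2 with $y$ an entry of $x$ or a product of two entries. The initial function need not be differentiable.

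## Appendix B. Proof of Theorem 1

Choose $\varepsilon>0$ such that the matrix in (6) is at least $\varepsilon I$ and $|\xi|_\Theta^2\le-2\varepsilon|\xi|^2$ on $\mathcal X\times\mathbb R^m$. For $\psi\in\mathcal C$, let

$$
\eta(\psi)=\mathbf{Col}\Big[\psi(0),\ \int_{\mathcal I_1}h_1\otimes\psi\,d\tau,\ \int_{\mathcal I_2}h_2\otimes\psi\,d\tau\Big],\qquad \mu(\psi)=\int_{-r_2}^0e^\tau|\psi|^2d\tau,
$$

$$
v(\psi)=|\eta(\psi)|_P^2+\sum_{i=1}^2\int_{\mathcal I_i}|\psi(\tau)|^2_{Q_i+(\tau+r_i)R_i}\,d\tau+\varepsilon\mu(\psi).\tag{12}
$$

This is a continuous quadratic functional on $\mathcal C$, and hence differentiable.

**Bounds.** With $\beta=\varepsilon+e^{r_2}\big(\|P\|+\max_i\|Q_i+r_2R_i\|\big)$, we have

$$
\varepsilon|\psi(0)|^2\le v(\psi)\le\beta\big(|\psi(0)|^2+\mu(\psi)\big).\tag{13}
$$

For the lower bound, drop the nonnegative terms in $R_i$ and $\mu$, apply Lemma 1 to the entries of $h_i$ with $U=Q_i$, and use (6). For the upper bound, Lemma 1 with $U=I_n$ gives $|\eta|^2\le|\psi(0)|^2+\int_{-r_2}^0|\psi|^2d\tau$, and this integral is at most $e^{r_2}\mu(\psi)$. Put $\lambda=\varepsilon/\beta\in(0,1]$.

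**Derivative.** Fix a solution and evaluate $\eta,\mu,v$ at $x_t$. By Lemma 2, all the integrals in their definitions are continuously differentiable in $t$. Since $x$ is locally absolutely continuous for $t\ge t_0$, so is $v$.

From (2), (4), Lemma 2 and $b+c=\int_{\mathcal I_2}g_2\otimes x_t\,d\tau$, we get $\eta=E\chi$ and, almost everywhere, $\dot\eta=H\chi$. Lemma 2 also gives $\dot\mu\le|x(t)|^2-\mu$ and

$$
\begin{aligned}
\dot v={}&2\chi^\top E^\top PH\chi+\varepsilon\dot\mu-\sum_{i=1}^2\int_{\mathcal I_i}|x_t|_{R_i}^2\,d\tau\\
&-|x(t-r_1)|^2_{Q_1-Q_2-r_3R_2}-|x(t-r_2)|^2_{Q_2}+|x(t)|^2_{Q_1+r_1R_1}.
\end{aligned}\tag{14}
$$

Let $a_j,b_j,c_j\in\mathbb R^n$ be the blocks of $a,b,c$. On $\mathcal I_2$, set $y(\tau)=\mathbf{Col}[x_t(\tau),0]$ if $\tau\ge-r(t)$, and $y(\tau)=\mathbf{Col}[0,x_t(\tau)]$ otherwise. Then $|y|^2_{\mathbf R}=|x_t|^2_{R_2}$, and the coefficient of $y$ against the $j$th entry of $g_2$ is $\mathbf{Col}[b_j,c_j]$. Applying Lemma 1 to $x_t$ on $\mathcal I_1$ and to $y$ on $\mathcal I_2$ gives

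$$
\sum_{i=1}^2\int_{\mathcal I_i}|x_t|_{R_i}^2\,d\tau\ \ge\ \sum_{j=1}^{\kappa_1}|a_j|_{R_1}^2+\sum_{j=1}^{\kappa_2}\big|\mathbf{Col}[b_j,c_j]\big|_{\mathbf R}^2 .\tag{15}
$$

The two sums on the right are the quadratic forms of the fourth and fifth summands of $\Xi$. The second line of (14) is minus the form of the first three. Hence

$$
\dot v\le2\chi^\top E^\top PH\chi-|\chi|^2_\Xi+|w|_{J_3}^2+\varepsilon\dot\mu=|\chi|_\Psi^2+2z^\top J_2w+|w|_{J_3}^2+\varepsilon\dot\mu .
$$

The vector $\xi=\mathbf{Col}[\chi,-J_1^{-1}\widetilde Jz]$ lies in $\mathcal X\times\mathbb R^m$. It satisfies $|\xi|\ge|x(t)|$ and $|\xi|_\Theta^2=|\chi|^2_\Psi-z^\top\widetilde J^\top J_1^{-1}\widetilde Jz$. By (5), the choice of $\varepsilon$ and (13), we therefore have almost everywhere

$$
\dot v-s(z,w)\ \le\ |\xi|_\Theta^2+\varepsilon\dot\mu\ \le\ -\varepsilon\big(|x(t)|^2+\mu\big)\ \le\ -\lambda v .
$$

This is (9).

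**Conclusions.** Since $v\ge0$, inequality (9) gives dissipativity. If $w\equiv0$, then $s\le0$ because $J_1\prec0$, so $e^{\lambda t}v(x_t)$ is nonincreasing. By (13) and $\mu(\phi)\le\|\phi\|_\infty^2$,

$$
\varepsilon|x(t)|^2\le v(x_t)\le e^{-\lambda(t-t_0)}v(\phi)\le2\beta e^{-\lambda(t-t_0)}\|\phi\|_\infty^2,
$$

which is (10). Consequently $\|x_t\|_\infty^2\le2\lambda^{-1}e^{\lambda r_2}e^{-\lambda(t-t_0)}\|\phi\|_\infty^2$ for all $t\ge t_0$. The constants do not depend on $t_0$, $\phi$ or $r(\cdot)$, so the zero solution is globally uniformly asymptotically stable. ∎
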